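# The optimal sample complexity of composite nonsmooth nonconvex–nonconcave minimax problems with extended Kurdyka–Łojasiewicz property

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of stochastic minimax problems that are composite and nonsmooth in the primal variable and satisfy the extended Kurdyka–Łojasiewicz (KŁ) property with exponent $\theta\in[0,1]$ in the dual variable. For such problems, Khan and Xu obtained a bound that grows to $\mathcal O(\varepsilon^{-7})$ at $\theta=1$, and conjectured that it can be lowered. We give a method that needs $\mathcal O(\varepsilon^{-\max\{4,\,8\theta-2\}})$ samples, with an extra factor $\log^2(1/\varepsilon)$ only at $\theta=3/4$, and that meets a stronger stationarity criterion. For stationarity of the value function, we prove a matching lower bound against all randomized algorithms, in a class that contains both their smooth and their nonsmooth problems. Thus the costs of nonsmoothness and nonconcavity add. For $\theta<3/4$ the minimax problem is no harder than nonsmooth minimization, and for $\theta>3/4$ it is no harder than its smooth counterpart. The main tool is a model that linearizes the inner function at a slowly moving point. The variance caused by moving this point is bounded by the resulting gain in the model value.

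## 1 Introduction

Distributionally robust and adversarial learning lead to problems in which a nonsmooth loss is weighted by an adversary whose own objective need not be concave. We study

$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;F(x,y):=\mathbb E_{\xi\sim\mathbb P}[f(x,y;\xi)],\qquad
f(x,y;\xi)=\varphi\big(h(c(x;\xi)),y;\xi\big)+\psi(x,y;\xi). \tag{P}
$$

The sets $\mathcal X$ and $\mathcal Y$ are nonempty, closed and convex. The maps $c,\varphi,\psi$ are smooth, and $h:\mathbb R^{d_c}\to\mathbb R^{d_h}$ has convex, possibly nonsmooth components. We work in the online setting, where $\mathbb P$ is accessed through samples. The choices $\psi=0$ and $\varphi=0$ give the structured nonsmooth problem and the smooth problem of Khan and Xu [1].

Problem (P) has two sources of difficulty. Smoothing $h$ makes the primal problem ill-conditioned, and a KŁ exponent above $1/2$ calls for many dual steps with very accurate gradients. In the existing analysis these effects compound. We show that they can be paid for separately, and we determine the price of each.

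### 1.1 Related Works

**Table 1.** Online sample complexities. OS and GS denote optimization and game stationarity (Section 1.3), and ZR denotes zero-respecting algorithms.

| Source | Primal | Dual | Criterion | Complexity |
|---|---|---|---|---|
| Rafique et al. [2] | weakly convex | concave | OS | $\tilde{\mathcal O}(\varepsilon^{-6})$ |
| Song and Xu [3] | smooth | concave | OS | $\Omega(\varepsilon^{-6})$ for ZR |
| Khan and Xu [1] | smooth | KŁ | GS | $\mathcal O(\varepsilon^{-\max\{3,6\theta\}})$ |
| Khan and Xu [1] | composite | KŁ | nearly GS | $\mathcal O(\varepsilon^{-\max\{4,\frac{15\theta-1}2,\frac{31\theta-9}{4\theta}\}})$ |
| **Theorem 2.4** | (P) | KŁ | OS and GS | $\tilde{\mathcal O}(\varepsilon^{-\max\{4,8\theta-2\}})$ |
| **Theorem 3.1** | (P) | KŁ | OS | $\Omega(\varepsilon^{-\max\{4,8\theta-2\}})$ |

Stochastic weakly convex minimization can be solved with $\mathcal O(\varepsilon^{-4})$ samples [4]. For deterministic composite minimax problems with a dual KŁ property, Li, Zhu and So [5] need $\mathcal O(\varepsilon^{-\max\{2,4\theta\}})$ prox-linear subproblems. The closest work to ours is [1], which combines their proximal-center scheme with Moreau smoothing of $h$ and the SPIDER estimator [6].

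On the side of lower bounds, Li and Pan [7] show that $\varepsilon^{-4}$ is optimal for weakly convex minimization with a subdifferential oracle. That oracle does not expose composite structure. Lower bounds under mean-squared smoothness are known for minimization [8], and for concave and strongly concave minimax problems with zero-respecting algorithms [3, 9]. These results do not determine the dependence on $\theta$.

We use several known ideas. Linearizing at an averaged point can be read as a dual ascent step, as in Lan and Zhou [10] and, for nested compositions, Zhang and Lan [11]. Our primal estimator is STORM [12]. Our dual estimator is related to nested and tree-based variance reduction [13, 14]. Our hard instances use flat gates as in [8], and the second one uses a weakly curved, rescaled dual variable as in [3, 9].

### 1.2 Contributions

First, we introduce a model of the smoothed objective whose smoothness constant does not depend on the smoothing parameter. A self-bounding inequality (Lemma A.2) lets us track its primal gradient with one sample per step. The method therefore takes $\mathcal O(\varepsilon^{-4})$ primal steps for every $\theta$, while the dual step size stays constant.

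Second, we combine this model with warm starts at geometrically spaced accuracies and obtain the sample complexity $\tilde{\mathcal O}(\varepsilon^{-\max\{4,8\theta-2\}})$. The result holds under the assumptions of [1] and confirms the conjecture made there.

Third, we prove that this exponent is optimal for (P), for every $\theta\in[0,1]$, among all randomized algorithms that find a near-stationary point of the value function.

### 1.3 Notations and Definitions

We use Euclidean and operator norms. We write $\iota_{\mathcal X}$, $\mathcal N_{\mathcal X}$ and $\mathrm{proj}_{\mathcal X}$ for the indicator function, normal cone and projection, and $c'$ for the Jacobian of $c$. Let $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$. For a weakly convex function $\Psi$ on $\mathcal X$, define

$$
\mathcal S(\Psi;x)^2=\inf_{x'\in\mathcal X}\Big\{\|x'-x\|^2+\mathrm{dist}\big(0,\partial(\Psi+\iota_{\mathcal X})(x')\big)^2\Big\}.
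$$

Up to constants, $\mathcal S$ is the usual norm of the gradient of the Moreau envelope [4].

**Definition 1.1.** A random point $x\in\mathcal X$ is *$\varepsilon$-optimization stationary* ($\varepsilon$-OS) if $\mathbb E\,\mathcal S(\Phi;x)^2\le\varepsilon^2$. A random pair $(x,y)\in\mathcal X\times\mathcal Y$ is *$\varepsilon$-game stationary* ($\varepsilon$-GS) if

$$
\mathbb E\,\mathcal S(F(\cdot,y);x)^2\le\varepsilon^2\quad\text{and}\quad
\mathbb E\,\mathrm{dist}\big(0,-\nabla_yF(x,y)+\mathcal N_{\mathcal Y}(y)\big)^2\le\varepsilon^2 .
$$

For a $\rho$-weakly convex $\Psi$, let $\partial^{\delta}\Psi(x)$ be the set of vectors $\zeta$ such that $\Psi(x')\ge\Psi(x)+\langle\zeta,x'-x\rangle-\frac\rho2\|x'-x\|^2-\delta$ for all $x'$. The *nearly $\varepsilon$-GS* criterion of [1] asks for a small element of $\partial_x^{\varepsilon}(F+\iota_{\mathcal X})$. The proof in [1] certifies it with a random tolerance $\delta$ of mean $\mathcal O(\varepsilon)$. Such a tolerance allows $\mathcal S$ to be of order $\sqrt\varepsilon$, as $\Psi(x)=x^2$ shows. We will obtain the same certificate with a tolerance of mean $\varepsilon^2$.

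A *query* specifies $x\in\mathcal X$, $y\in\mathcal Y$, $u\in\mathbb R^{d_h}$, and a fresh or previously drawn sample $\xi$. It returns the values and first derivatives of $c(\cdot\,;\xi)$ at $x$, of $\varphi(\cdot,\cdot\,;\xi)$ at $(u,y)$, and of $\psi(\cdot,\cdot\,;\xi)$ at $(x,y)$. The function $h$ and the sets $\mathcal X,\mathcal Y$ are known. As in [1], sample complexity counts sampled derivative evaluations, that is, queries.

## 2 Composite Nonsmooth Minimax Problems

We collect the regularity constants into one number $\ell\ge1$, and we assume that expectation and differentiation commute.

**Assumption 2.1.** The following hold for all $x,x'\in\mathcal X$, $y,y'\in\mathcal Y$ and $\xi$.

1. $\mathcal Y$ has diameter at most $\ell$. A point $z_0\in\mathcal X$ and a number $\Delta\ge1$ with $\Phi(z_0)-\inf_{\mathcal X}\Phi\le\Delta$ are given.
2. Every component $h_i$ of $h$ is convex and $\ell$-Lipschitz.
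3. $c(\cdot\,;\xi)$ is $C^1$, $\|c'(x;\xi)\|\le\ell$, and $\mathbb E\|c'(x;\xi)-c'(x';\xi)\|^2\le\ell^2\|x-x'\|^2$.
4. On $\mathbb R^{d_h}\times\mathcal Y$, the function $\varphi(u,y;\xi)$ is nondecreasing in each $u_i$, has an $\ell$-Lipschitz gradient, and satisfies $\|\nabla_u\varphi\|\le\ell$.
5. $\psi(\cdot,\cdot\,;\xi)$ is $C^1$ and $\mathbb E\|\nabla\psi(x,y;\xi)-\nabla\psi(x',y';\xi)\|^2\le\ell^2(\|x-x'\|^2+\|y-y'\|^2)$.
6. $\mathbb E\|\nabla_x\psi(x,y;\xi)\|^2\le\ell^2$ and $\mathbb E\|\nabla_yf(x,y;\xi)\|^2\le\ell^2$.

**Assumption 2.2.** There are $\mu,\tilde\delta>0$ and $\theta\in[0,1]$ with the following property. Let $x\in\mathcal X$, and let $u(\cdot)$ be measurable with $\|u(\xi)-h(c(x;\xi))\|\le\tilde\delta$ for all $\xi$. Then $g(y)=\mathbb E[\varphi(u(\xi),y;\xi)+\psi(x,y;\xi)]$ satisfies

$$
\mathrm{dist}\big(0,-\nabla g(y)+\mathcal N_{\mathcal Y}(y)\big)\ge\mu\big(\max_{\mathcal Y}g-g(y)\big)^{\theta}
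$$

at every $y\in\mathcal Y$ that is not a maximizer.

**Remark 2.3.** For $\psi=0$, these conditions follow from Assumptions 3.1 and 3.2 of [1]. We do not need $\mathcal X$ to be bounded. The gap $\max g-g(y)$ is at most $\ell^2(1+\tilde\delta)$, so an exponent $\theta<1/2$ can be replaced by $1/2$ after changing $\mu$. In the algorithm and its analysis we therefore take $\theta\in[1/2,1]$.

### 2.1 Algorithm

Let $h^\lambda_i(b)=\min_{b'}\{h_i(b')+\|b-b'\|^2/(2\lambda)\}$. Define $f^\lambda,F^\lambda,\Phi^\lambda$ by replacing $h$ with $h^\lambda$, and put $H(x;\xi)=h^\lambda(c(x;\xi))$. Our stationarity criterion needs $\lambda=\Theta(\varepsilon^2)$, so $F^\lambda$ may have curvature of order $\varepsilon^{-2}$. We remove this curvature by linearizing $H$ at an auxiliary point $v$:

$$
\begin{aligned}
u(x,v;\xi)&=H(v;\xi)+H'(v;\xi)(x-v),\\
m(x,y,v;\xi)&=\varphi(u(x,v;\xi),y;\xi)+\psi(x,y;\xi),\qquad M=\mathbb E\,m .
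\end{aligned}
$$

A gradient of $m$ in $(x,y)$ takes two queries and the proximal maps of the $h_i$. For triples $\mathbf a,\mathbf b\in\mathcal X\times\mathcal Y\times\mathcal X$, let

$$
\mathcal D_B[\mathbf a,\mathbf b]=\frac1B\sum_{i=1}^B\big(\nabla_ym(\mathbf a;\xi_i)-\nabla_ym(\mathbf b;\xi_i)\big),
$$

with fresh samples at every use.

Let $L\ge1$ be the constant of Lemma A.2 and Lemma A.3, and let $A$ be a sufficiently large constant. Both depend only on $\ell,d_h,\mu,\tilde\delta$. Let $\delta=4^{-J}$ be the largest integer power of $1/4$ not exceeding $\varepsilon^2/A$, and set

$$
\lambda=\frac{\delta}{4L^2},\qquad r=200L,\qquad \eta=\sqrt{\delta/r},\qquad T=\Big\lceil\frac{\ln(64L)}{\lambda}\Big\rceil,\qquad K=2\Big\lceil\frac\Delta\delta\Big\rceil .
$$

For $0\le j\le J$, put $\tau_j=4^j\delta$. Put $\omega_j=(j+1)^2$ if $\theta\ne3/4$, and $\omega_j=J+1$ if $\theta=3/4$. In both cases $\sum_j1/\omega_j\le2$.

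A *state* is a tuple $S=(x,y,v,w,g)$, where $w$ estimates $\nabla_xM(x,y,v)$ and $g$ estimates $\nabla_yF^\lambda(v,y)$. Algorithm 1 improves a state for the proximal problem $\min_{x\in\mathcal X}\Phi^\lambda(x)+\frac r2\|x-z\|^2$. Algorithm 2 moves the center $z$.

---

**Algorithm 1.** $\mathrm{Refine}(S,z,j)$, with $S=(x_0,y_0,v_0,w_0,g_0)$.

Set $\tau=\tau_j$, $\ \pi=\delta\tau^{1-2\theta}\le1$, $\ B=\lceil A\tau^{1-2\theta}\rceil$, $\ B'=\lceil A\omega_j\tau^{2-2\theta}\delta^{-2\theta}\rceil$.

For $t=0,\dots,T-1$:

1. Set $x_{t+1}=\mathrm{proj}_{\mathcal X}(z-w_t/r)$ and $v_{t+1}=v_t+\lambda(x_{t+1}-v_t)$.
2. With probability $1-\pi$, keep $y_{t+1}=y_t$ and $g_{t+1}=g_t$. Otherwise set
$$
\begin{aligned}
G_t&=g_t+\mathcal D_B[(x_{t+1},y_t,v_{t+1}),(v_0,y_t,v_0)],\\
y_{t+1}&=\mathrm{proj}_{\mathcal Y}\big(y_t+G_t/(2L)\big),\\
g_{t+1}&=g_t+\mathcal D_B[(v_0,y_{t+1},v_0),(v_0,y_t,v_0)].
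\end{aligned}
$$
3. Draw one fresh sample $\xi$ and set
$$
w_{t+1}=\nabla_xm(x_{t+1},y_{t+1},v_{t+1};\xi)+(1-\lambda)\big(w_t-\nabla_xm(x_t,y_t,v_t;\xi)\big).
$$

Return $\big(x_T,y_T,v_T,w_T,\;g_0+\mathcal D_{B'}[(v_T,y_T,v_T),(v_0,y_0,v_0)]\big)$.

---

**Algorithm 2.** Multiscale linearized descent–ascent.

Fix any $\bar y\in\mathcal Y$. For $k=0,\dots,K-1$:

1. If $2^J$ divides $k$, set $S_{J+1}=(z_k,\bar y,z_k,0,g)$, where $g$ averages $\lceil A\delta^{-2\theta}\rceil$ fresh samples of $\nabla_yf^\lambda(z_k,\bar y;\xi)$.
2. For $j=J,J-1,\dots,0$: if $2^j$ divides $k$, set $S_j=\mathrm{Refine}(S_{j+1},z_k,j)$.
3. Let $v^k,y^k,g^k$ be the corresponding entries of $S_0$, and let $d_k=\|v^k-z_k\|$. Obtain $z_{k+1}$ by moving from $z_k$ toward $v^k$ a distance $\min\{\eta,d_k\}$.

Choose $\tilde k$ uniformly among the $K/2$ indices with the smallest $d_k$. Output $\tilde x=v^{\tilde k}$ and $\tilde y=\mathrm{proj}_{\mathcal Y}(y^{\tilde k}+g^{\tilde k}/(2L))$.

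---

### 2.2 Roadmap of Convergence Analysis

For fixed $v$, the model has curvature $\mathcal O(1)$ and inherits the KŁ property up to a quadratic error (Lemma A.3). The difficulty lies in moving $v$, which can change a sampled gradient sharply. Since $h$ is convex and $\varphi$ is monotone, a large change also raises the model value (Lemma A.2). The model is an approximate lower bound on the objective, so this rise reduces a duality gap.

We build a Lyapunov function $\Gamma$ from that gap (Lemma A.4). The gains from moving $v$ and $y$ absorb the variance that those moves add to $w$ (Lemma A.5). One call of Algorithm 1 then reduces $\Gamma$ from $\mathcal O(\tau)$ to $5\tau$, while $y$ moves only $\mathcal O(\tau^{1-\theta})$ (Lemma A.6). This displacement determines the cost of updating $g$. Finally, a state of accuracy $\tau_j$ remains useful for $2^j$ outer iterations (Lemma A.7), so the expensive updates of $g$ are rare.

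### 2.3 Complexity Results

**Theorem 2.4 (Upper bound).** *Suppose Assumptions 2.1 and 2.2 hold, and let $\varepsilon\in(0,1/2]$. The output of Algorithm 2 has the following properties.*

1. *$\tilde x$ is $\varepsilon$-OS and $(\tilde x,\tilde y)$ is $\varepsilon$-GS.*
2. *There is a random $\hat\delta\ge0$ with $\mathbb E\hat\delta\le\varepsilon^2$ and $\mathbb E\,\mathrm{dist}\big(0,\partial^{\hat\delta}(F(\cdot,\tilde y)+\iota_{\mathcal X})(\tilde x)\big)^2\le\varepsilon^2$.*

*The expected number of queries is*

$$
\begin{cases}
\mathcal O(\Delta\,\varepsilon^{-4}),&\theta\in[0,\tfrac34),\\
\mathcal O(\Delta\,\varepsilon^{-4}\log^2(1/\varepsilon)),&\theta=\tfrac34,\\
\mathcal O(\Delta\,\varepsilon^{-(8\theta-2)}),&\theta\in(\tfrac34,1].
\end{cases}
$$

*For every $\theta$, only $\mathcal O(\Delta\varepsilon^{-4})$ sampled primal gradients are used. The constants depend only on $\ell,d_h,\mu,\tilde\delta,\theta$.*

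**Remark 2.5.** The exponent is smaller than the nonsmooth exponent of [1] for every $\theta>3/5$. It drops from $41/8$ to $4$ at $\theta=3/4$, and from $7$ to $6$ at $\theta=1$. For the same tolerance $\hat\delta=\mathcal O(\varepsilon^2)$, the method of [1] would need $\lambda=\Theta(\varepsilon^2)$, and its bound at $\theta=1$ would become $\varepsilon^{-8}$. For $\theta\in(2/3,1)$, our bound also improves on the bound $\varepsilon^{-6\theta}$ of [1] for smooth problems. At $\theta=1$, it attains the exponent of [2] without concavity. Applied to a sum of $N\ge\varepsilon^{-2}$ terms, it is at least as good as the nonsmooth finite-sum bound of [1].

## 3 Lower Complexity Bounds

### 3.1 Hard Instances

Both instances hide $n$ sign vectors $s_1,\dots,s_n\in\{\pm1\}^N$. A stationary point must be correlated with all of them, while a query reveals essentially one sign. The sample $\xi=j$ is uniform on $\{1,\dots,N\}$.

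Give $\mathbb R^N$ the inner product $\langle a,b\rangle=\frac1N\sum_ja_jb_j$, which makes it isometric to a standard Euclidean space. For $x=(x_1,\dots,x_n)\in X_0:=([-1,1]^N)^n$, let $\varrho_k(x)=\langle s_k,x_k\rangle$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac18]$ and $0$ on $[\frac14,\infty)$. Define

$$
\Upsilon(\varrho)=1-\Big(\frac{(4\varrho-1)_+}{3}\Big)^3,\qquad
V=\sum_{k=1}^n\Upsilon(\varrho_k),\qquad
\gamma_k=\chi\Big(1-\Upsilon(\varrho_k)+\sum_{i<k}\Upsilon(\varrho_i)^2\Big).
$$

The gate $\gamma_k$ indicates that $k$ is the first unfinished block. Set $\sigma=12\varepsilon$, $n=\lfloor\sigma^{-2}\rfloor$, $\mathcal X=\sigma X_0$ and $z_0=0$. Below, $A_1$ and $A_2$ are large universal constants.

**Instance I (nonsmooth minimization).** Let $N=\lceil\sigma^{-2}\rceil$, $\mathcal Y=\{0\}$, $\psi=0$ and $\varphi(u,y)=u$. For $k\le n$ and $a\in\{\pm1\}$, put

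$$
c_0(\sigma x;j)=\sigma^2A_1V(x),\qquad
c_{k,a}(\sigma x;j)=\sigma^2\big(3\gamma_k(x)\mathbf 1\{s_{kj}=a\}-1-a\,x_{kj}\big),
$$

and let $h(c)=c_0+\max\{0,\max_{k,a}c_{k,a}\}$.

**Instance II (smooth minimax, $\theta>3/4$).** Let $N=\lceil\sigma^{4-8\theta}\rceil$, $R=\sigma^{2-2\theta}$, and $\varphi=h=c=0$. Let $\mathcal Y=RY_0$, where $Y_0=\{t\in\mathbb R^n_+:\sum_kt_k\le1\}\times[-1,1]^N$. Put $\psi(\sigma x,R(t,p);j)=\sigma^2\big(A_1V(x)+Q(x,t,p;j)\big)$, where

$$
Q(x,t,p;j)=-A_2\|t-\gamma(x)\|^2-\|p\|^2+\sum_{k=1}^n\Big(\chi(1-t_k)\,s_{kj}p_j-\gamma_k(x)\langle p,x_k\rangle\Big).
$$

### 3.2 Complexity Results

**Theorem 3.1 (Lower bound).** *There are universal constants $\ell,\mu,\Delta,c_*>0$ such that the following holds for all $\theta\in[0,1]$ and $\varepsilon\in(0,c_*]$. Suppose a randomized algorithm returns an $\varepsilon$-OS point on every instance of (P) that satisfies Assumptions 2.1 and 2.2 with these constants and $d_h=\tilde\delta=1$. Then on some such instance its expected number of queries is at least*

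$$
c_*\,\varepsilon^{-\max\{4,\,8\theta-2\}} .
$$

*The bound $c_*\varepsilon^{-4}$ already holds with $\psi=0$ and $\mathcal Y$ a singleton, so it also applies to $\varepsilon$-GS points.*

## 4 Concluding Remarks

Theorems 2.4 and 3.1 show that the sample complexity of finding an $\varepsilon$-OS point of (P) is $\Theta(\varepsilon^{-\max\{4,8\theta-2\}})$, apart from a factor $\log^2(1/\varepsilon)$ at $\theta=3/4$. The hardest instances are either nonsmooth minimization problems or smooth minimax problems. Combining the two difficulties costs nothing more.

For $\theta>3/4$, our lower bound concerns optimization stationarity and uses the smooth term $\psi$. It does not exclude better rates for game stationarity alone, or for the subclass with $\psi=0$ and fixed $d_h$. We also do not know whether Theorem 2.4 remains true when the KŁ property is assumed only for $F$, without the perturbations of $u$ that Assumption 2.2 inherits from [1].

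## A Proofs for the Upper Bound

In this appendix, $C$ denotes constants that depend only on $\ell,d_h,\mu,\tilde\delta$. They do not depend on $A$ or $\varepsilon$. Taking $A$ large ensures that

$$
\lambda\le\min\{1/2,\ \tilde\delta/(\ell^2\sqrt{d_h})\}.
$$

We use the standard properties of the Moreau envelope. The function $h_i^\lambda$ is convex, $\|\nabla h_i^\lambda\|\le\ell$, $0\le h_i-h_i^\lambda\le\lambda\ell^2/2$, and

$$
\langle\nabla h_i^\lambda(b)-\nabla h_i^\lambda(b'),b-b'\rangle\ge\lambda\|\nabla h_i^\lambda(b)-\nabla h_i^\lambda(b')\|^2. \tag{1}
$$

In particular, $\|H'\|\le\ell^2\sqrt{d_h}$. Integrating Assumption 2.1(3) along a segment gives

$$
\mathbb E\|c(x;\xi)-c(v;\xi)-c'(v;\xi)(x-v)\|\le\tfrac\ell2\|x-v\|^2. \tag{2}
$$

### A.1 Properties of the model

**Lemma A.1 (Inexact ascent).** *Let $g$ have an $L$-Lipschitz gradient on $\mathcal Y$, for some $L>0$. For $y\in\mathcal Y$ and a vector $G$, put $y^+=\mathrm{proj}_{\mathcal Y}(y+G/(2L))$, $E=\|G-\nabla g(y)\|$, and*

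$$
\Theta=\max_{y'\in\mathcal Y}\{\langle\nabla g(y),y'-y\rangle-L\|y'-y\|^2\}.
$$

*Then*

$$
g(y^+)-g(y)\ge\tfrac14\Theta+\tfrac L2\|y^+-y\|^2-E^2/L,\qquad
\mathrm{dist}\big(0,-\nabla g(y^+)+\mathcal N_{\mathcal Y}(y^+)\big)\le E+3L\|y^+-y\|.
$$

*If $E=0$, then also $L\|y^+-y\|^2\le\Theta$ and $g(y^+)-g(y)\le3\Theta$.*

*Proof.* Let $d=y^+-y$, and let $\Theta_G$ be the maximum with $G$ in place of $\nabla g(y)$. It is attained at $y^+$. Let $y+d^*$ attain $\Theta$. Strong concavity gives $\Theta_G\ge L\|d\|^2$ and $\Theta\ge L\|d^*\|^2$. Hence

$$
\Theta_G\ge\Theta-E\|d^*\|\ge\tfrac12\Theta-\tfrac{E^2}{2L},\qquad
g(y^+)-g(y)\ge\Theta_G+\tfrac L2\|d\|^2-E\|d\|\ge\Theta_G-\tfrac{E^2}{2L}.
$$

Averaging the two lower bounds on $\Theta_G$ gives the first claim. The second follows from $G-2Ld\in\mathcal N_{\mathcal Y}(y^+)$. If $E=0$, then $d=d^*$ and $g(y^+)-g(y)\le\Theta+\frac32L\|d\|^2\le3\Theta$. ∎

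The next lemma is the key estimate. Its constant does not depend on $\lambda$.

**Lemma A.2 (Self-bounding variance).** *For every sufficiently large constant $L$, all $x,v\in\mathcal X$, $y\in\mathcal Y$, and $v^+=v+\lambda(x-v)$,*

$$
\mathbb E\|\nabla_xm(x,y,v^+;\xi)-\nabla_xm(x,y,v;\xi)\|^2\le L\big[M(x,y,v^+)-M(x,y,v)+L\lambda\|x-v\|^2\big].
$$

*Proof.* Fix $\xi$, and suppress $\xi$ and $y$. Write $d=v^+-v$, $\Delta c=c(v^+)-c(v)$, $u=u(x,v)$, $\zeta_i=\nabla h_i^\lambda(c(v))$ and $\alpha=\nabla_u\varphi(u)$. Define $u^+,\zeta_i^+,\alpha^+$ in the same way at $v^+$. Put

$$
\beta=\frac\ell\lambda\big(\|\Delta c-c'(v)d\|+\|\Delta c-c'(v^+)d\|\big).
$$

By (2), $\mathbb E\beta\le\ell^2\lambda\|x-v\|^2$. We have $x-v=d/\lambda$ and $x-v^+=(1-\lambda)d/\lambda$. Convexity and (1) give

$$
\begin{aligned}
u_i^+-u_i&=H_i(v^+)-H_i(v)+\tfrac{1-\lambda}\lambda\langle\zeta_i^+,c'(v^+)d\rangle-\tfrac1\lambda\langle\zeta_i,c'(v)d\rangle\\
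&\ge\tfrac{1-\lambda}\lambda\langle\zeta_i^+-\zeta_i,\Delta c\rangle-\beta\ \ge\ \tfrac12\|\zeta_i^+-\zeta_i\|^2-\beta .
\end{aligned}
$$

Thus $s=u^+-u+\beta\mathbf 1$ satisfies $s_i\ge\frac12\|\zeta_i^+-\zeta_i\|^2\ge0$. Let $I=\varphi(u+s)-\varphi(u)$. Then

$$
0\le I\le\varphi(u^+)-\varphi(u)+C\beta. \tag{3}
$$

We bound two quantities by $I$. First, the function $\varphi(\cdot+s)-\varphi(\cdot)$ is nonnegative on $\mathbb R^{d_h}$ and has a $2\ell$-Lipschitz gradient. Therefore $\|\nabla_u\varphi(u+s)-\alpha\|^2\le4\ell I$. Also $\|\nabla_u\varphi(u+s)-\alpha^+\|\le\min\{2\ell,\ell\sqrt{d_h}\,\beta\}$, and the square of this minimum is at most $C\beta$. Hence

$$
\|\alpha^+-\alpha\|^2\le C(I+\beta). \tag{4}
$$

Second, let $t=\alpha_i\|\zeta_i^+-\zeta_i\|^2/(4\ell^3)$. Since $0\le\alpha_i\le\ell$ and $\|\zeta_i^+-\zeta_i\|\le2\ell$, we have $0\le t\le\min\{s_i,\alpha_i/\ell\}$. Monotonicity and smoothness give

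$$
I\ge\varphi(u+te_i)-\varphi(u)\ge\alpha_it-\tfrac\ell2t^2\ge\frac{\alpha_i^2\|\zeta_i^+-\zeta_i\|^2}{8\ell^3}. \tag{5}
$$

The gradient difference in the lemma equals

$$
\sum_i\Big[(\alpha_i^+-\alpha_i)c'(v^+)^\top\zeta_i^++\alpha_i\big(c'(v^+)-c'(v)\big)^\top\zeta_i^++\alpha_ic'(v)^\top(\zeta_i^+-\zeta_i)\Big].
$$

By (4), Assumption 2.1(3) and (5), its second moment is at most $C(\mathbb EI+\mathbb E\beta+\|d\|^2)$. Now apply (3), the bound on $\mathbb E\beta$, and $\|d\|^2\le\lambda\|x-v\|^2$. ∎

Let $\Theta(x,y,v)$ be the quantity $\Theta$ of Lemma A.1 for $g=M(x,\cdot,v)$.

**Lemma A.3 (Regularity).** *For every sufficiently large constant $L$, the following hold at all feasible points.*

- **(a)** $\mathbb E\|\nabla_{(x,y)}m(x,y,v)-\nabla_{(x,y)}m(x',y',v)\|^2\le L^2(\|x-x'\|^2+\|y-y'\|^2)$ *and* $\mathbb E\|\nabla_xm\|^2\le L^2$.
- **(b)** $m(v,y,v)=f^\lambda(v,y)$ *and* $M(x,y,v)\le F^\lambda(x,y)+\frac L2\|x-v\|^2$.
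- **(c)** $\mathbb E\|\nabla_ym(x,y,v)-\nabla_yf^\lambda(x',y')\|^2\le L^2(\|x-x'\|^2+\|v-x'\|^2+\|y-y'\|^2)$.
- **(d)** $|F-F^\lambda|\le L\lambda$, $\ \|\nabla_yF-\nabla_yF^\lambda\|\le L\lambda$, $\ \mathbb E\|\nabla_yf^\lambda\|^2\le L^2$, *and* $\Phi^\lambda(x)-F^\lambda(x,y)\le L$.
- **(e)** *$F(\cdot,y)$ and $F^\lambda(\cdot,y)$ are $L$-weakly convex, and $\nabla_yF$ is $L$-Lipschitz in $(x,y)$.*
- **(f)** $\max_{y'\in\mathcal Y}M(x,y',v)-M(x,y,v)\le L\,\Theta(x,y,v)^{1/(2\theta)}+L\|x-v\|^2$.

*Proof.* Parts (a), (c), (d) and the Lipschitz claim in (e) follow from Assumption 2.1, the chain rule, and the bounds

$$
\|H'\|\le C,\qquad \|h-h^\lambda\|\le\tfrac12\lambda\ell^2\sqrt{d_h},\qquad \|u(x,v)-H(x')\|\le C(\|x-x'\|+\|v-x'\|).
$$

For (b), convexity gives $u_i(x,v)\le H_i(x)+\ell\|c(x)-c(v)-c'(v)(x-v)\|$. Use the monotonicity and Lipschitz continuity of $\varphi$ in $u$, and then (2).

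Parts (a) and (b) imply $F^\lambda(x,y)\ge F^\lambda(v,y)+\langle\nabla_xM(v,y,v),x-v\rangle-C\|x-v\|^2$. This gives weak convexity of $F^\lambda$ uniformly in $\lambda$. Letting $\lambda\to0$ gives it for $F$.

For (f), fix a constant $L_0$ for which (a)–(e) hold, and let $\Theta_0$ be $\Theta$ computed with $L_0$. Denote the left side of (f) by $\mathrm{gap}$. By (c) and (d), $\mathrm{gap}\le C(1+\|x-v\|)$. If $\|x-v\|>\tilde\delta/(4\ell^2\sqrt{d_h})$, this yields $\mathrm{gap}\le C\|x-v\|^2$. Otherwise $\|u(x,v;\xi)-h(c(x;\xi))\|\le\tilde\delta$ for all $\xi$, so Assumption 2.2 applies to $M(x,\cdot,v)$. Apply it at the point $y^+$ of Lemma A.1 with $E=0$ to get

$$
\mathrm{gap}\le3\Theta_0+\big(3\sqrt{L_0\Theta_0}/\mu\big)^{1/\theta}.
$$

Since $\mathrm{gap}\le C$ in this case and $2\theta\ge1$, it follows that $\mathrm{gap}\le C\Theta_0^{1/(2\theta)}$.

It remains to pass from $\Theta_0$ to $\Theta$. If the constant $C$ just obtained exceeds $L_0$, we argue as follows. For $L\ge L_0$, shrinking the maximizing displacement by the factor $L_0/L$ gives $\Theta\ge(L_0/L)\Theta_0$. Thus

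$$
\mathrm{gap}\le C_\circ L\,\Theta^{1/(2\theta)}+L\|x-v\|^2
$$

for all large $L$, where $C_\circ=\max\{1,C/L_0\}$ does not depend on $L$. To remove $C_\circ$, we use the unit of length in $y$. Replacing $y$ by $y/C_\circ$, that is, dividing $\mathcal Y$ by $C_\circ$, turns $\Theta$ into the old quantity computed with $L/C_\circ^2$. For $L\ge C_\circ^2L_0$ the latter is at least $(C_\circ^2L_0/L)\Theta_0$. Hence, in the new unit,

$$
C\,\Theta_0^{1/(2\theta)}\le\frac{CL}{C_\circ^2L_0}\,\Theta^{1/(2\theta)}\le L\,\Theta^{1/(2\theta)}.
$$

We make this change of unit once, before running the algorithm. It alters the constants in the assumptions, in (a)–(e), and in the dual stationarity measure only by fixed factors. ∎

From now on, $L$ is a constant for which Lemmas A.2 and A.3 both hold.

### A.2 The Lyapunov function

Fix a center $z$. Let $q(\cdot)=\frac r2\|\cdot-z\|^2$, and let $x^*(z)$ minimize $\Phi^\lambda+q$ over $\mathcal X$. For a state $S$, write

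$$
p=\mathrm{proj}_{\mathcal X}(z-w/r),\quad \bar w=\nabla_xM(x,y,v),\quad e=w-\bar w,\quad a=\|p-v\|^2,\quad b=\|p-x\|^2 .
$$

Since $p$ minimizes $\langle w,\cdot\rangle+q$ over $\mathcal X$,

$$
\langle w,x'\rangle+q(x')\ge\langle w,p\rangle+q(p)+\tfrac r2\|x'-p\|^2\qquad(x'\in\mathcal X). \tag{6}
$$

Define

$$
\begin{aligned}
\Lambda&=\Phi^\lambda(v)+q(v)-M(x,y,v)-\langle\bar w,v-x\rangle-\langle w,p-v\rangle-q(p),\\
\Gamma=\Gamma_z(S)&=\Lambda+\tfrac r2b+\tfrac6r\|e\|^2 .
\end{aligned}
$$

**Lemma A.4 (Error bounds).**

- **(i)** $\Gamma\ge\frac r4(a+b)\ge0$.
- **(ii)** $F^\lambda(x',y)+q(x')\ge\Phi^\lambda(v)+q(v)-2\Gamma+\frac r4\|x'-p\|^2$ *for all* $x'\in\mathcal X$.
- **(iii)** *Both $\|p-x^*(z)\|^2$ and $\|v-x^*(z)\|^2$ are at most $24\Gamma/r$.*
- **(iv)** $\Gamma_{z'}(S)\le3\Gamma_z(S)+3r\|z'-z\|^2$.
- **(v)** *If $x=v=z\in\mathcal X$ and $w=0$, then $\Gamma\le2L$.*

*Proof.* By Lemma A.3(a,b), for $x'\in\mathcal X$,

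$$
F^\lambda(x',y)\ge M(x,y,v)+\langle\bar w,x'-x\rangle-\tfrac L2\big(\|x'-x\|^2+\|x'-v\|^2\big). \tag{7}
$$

Taking $x'=v$ in (6) and (7) gives $\Lambda\ge\frac r2a-L(a+b)$, which proves (i).

For (ii), put $s=\|x'-p\|^2$. Write $\langle\bar w,x'-x\rangle=\langle\bar w,v-x\rangle+\langle w,x'-v\rangle-\langle e,x'-v\rangle$, and note that $\langle e,x'-v\rangle\le\frac4r\|e\|^2+\frac r8(s+a)$. Then (6) and (7) give

$$
F^\lambda(x',y)+q(x')\ge\Phi^\lambda(v)+q(v)-\Big(\Lambda+Lb+\tfrac4r\|e\|^2\Big)-\Big(L+\tfrac r8\Big)a+\Big(\tfrac{3r}8-2L\Big)s .
$$

The first bracket is at most $\Gamma$, and $(L+\frac r8)a\le\Gamma$ by (i). This proves (ii).

Taking $x'=x^*(z)$ in (ii) gives $\|p-x^*(z)\|^2\le8\Gamma/r$. Together with (i), this proves (iii).

For (iv), let $\zeta=\|z'-z\|$, and let $p'$ be the projection for the center $z'$. Then $\|p'-p\|\le\zeta$. The only part of $\Lambda$ that depends on the center is $\max_{x'\in\mathcal X}\{q(v)-q(x')-\langle w,x'-v\rangle\}$. Changing the center adds $r\langle z'-z,x'-v\rangle$ to the maximand. So $\Lambda$ increases by at most

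$$
r\zeta\|p'-v\|\le r\zeta(\sqrt a+\zeta)\le\tfrac r2a+\tfrac32r\zeta^2 .
$$

The term $\frac r2b$ increases by at most $\frac r2b+r\zeta^2$. Now use (i).

In (v), $p=z$, so $\Lambda=\Phi^\lambda(z)-F^\lambda(z,y)\le L$, $b=0$ and $\|e\|\le L$. ∎

**Lemma A.5 (One-step progress).** *Given a state, let $x^+=p$ and $v^+=v+\lambda(p-v)$, and let $y^+\in\mathcal Y$ be arbitrary. Compute $w^+$ as in step 3 of Algorithm 1. Put $M_1=M(p,y,v^+)$, $M_2=M(p,y^+,v^+)$ and $\Theta=\Theta(p,y,v^+)$. Then*

$$
\mathbb E_\xi\Gamma^+\le(1-\lambda)\Gamma+\lambda L\,\Theta^{1/(2\theta)}-(M_2-M_1)+\tfrac L4\|y^+-y\|^2+L\lambda^2 .
$$

*Proof.* A superscript $+$ refers to the new state. Let $M_0=M(p,y,v)$ and

$$
U=M_1-M_0+L\lambda a,\qquad Z=Lb+U+L\|y^+-y\|^2 .
$$

Lemma A.2 shows that $U\ge0$.

*Estimator.* Let $\hat w=\nabla_xm(x,y,v;\xi)$, $\hat w^+=\nabla_xm(p,y^+,v^+;\xi)$ and $D=\hat w^+-\hat w$. Pass from the old triple to the new one through $(p,y,v)$ and $(p,y,v^+)$. Lemmas A.2 and A.3(a) give $\mathbb E\|D\|^2\le3LZ$. Moreover,

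$$
w^+-w=D+\lambda(\hat w-\bar w-e),\qquad e^+=(1-\lambda)e+(1-\lambda)(D-\mathbb ED)+\lambda(\hat w^+-\bar w^+).
$$

Hence $\mathbb Ee^+=(1-\lambda)e$, and

$$
\mathbb E\|w^+-w\|^2\le6LZ+2\lambda^2(L^2+\|e\|^2),\qquad
\mathbb E\|e^+\|^2\le(1-\lambda)^2\|e\|^2+6LZ+2\lambda^2L^2. \tag{8}
$$

*Primal value.* For any $y'\in\mathcal Y$, Lemma A.3(a,b) gives

$$
\begin{aligned}
F^\lambda(v^+,y')=M(v^+,y',v^+)&\le(1-\lambda)M(v,y',v^+)+\lambda M(p,y',v^+)+\tfrac L2\lambda a\\
&\le(1-\lambda)F^\lambda(v,y')+\lambda M(p,y',v^+)+L\lambda a .
\end{aligned}
$$

Maximize over $y'$, apply Lemma A.3(f), and add $q(v^+)\le(1-\lambda)q(v)+\lambda q(p)-\frac r4\lambda a$. This yields

$$
\Phi^\lambda(v^+)+q(v^+)\le(1-\lambda)\big(\Phi^\lambda(v)+q(v)\big)+\lambda\big(M_1+q(p)+L\Theta^{1/(2\theta)}\big)+\big(2L-\tfrac r4\big)\lambda a. \tag{9}
$$

*Gap.* Apply (6) with $x'=p^+$, and use $b^+=\|p^+-p\|^2$ and $\|p^+-p\|\le\|w^+-w\|/r$. We obtain

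$$
\Lambda^++\tfrac r2b^+\le\Phi^\lambda(v^+)+q(v^+)-M_2-q(p)-\langle e^+,p-v^+\rangle+\tfrac1r\|w^+-w\|^2. \tag{10}
$$

The inner product has mean $(1-\lambda)^2\langle e,p-v\rangle$. Since $M(x,y,v)+\langle\bar w,p-x\rangle\le M_0+\frac L2b$, we also have

$$
\Phi^\lambda(v)+q(v)-M_0-q(p)-\langle e,p-v\rangle\le\Lambda+\tfrac L2b. \tag{11}
$$

Substituting (9) and (11) into (10) gives

$$
\begin{aligned}
\mathbb E\big[\Lambda^++\tfrac r2b^+\big]\le{}&(1-\lambda)\Lambda+\tfrac L2b-(1-\lambda)(M_1-M_0)-(M_2-M_1)+\lambda L\Theta^{1/(2\theta)}\\
&+\big(2L-\tfrac r4\big)\lambda a+\lambda|\langle e,p-v\rangle|+\tfrac1r\mathbb E\|w^+-w\|^2 .
\end{aligned}
$$

Use $-(1-\lambda)(M_1-M_0)\le-\frac12U+L\lambda a$ and $|\langle e,p-v\rangle|\le\frac r8a+\frac2r\|e\|^2$. The coefficient of $a$ becomes $(3L-\frac r8)\lambda\le0$. Adding $\frac6r\mathbb E\|e^+\|^2$ and using (8), we get

$$
\begin{aligned}
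\mathbb E\Gamma^+\le{}&(1-\lambda)\Lambda+\tfrac L2b-\tfrac12U-(M_2-M_1)+\lambda L\Theta^{1/(2\theta)}\\
&+\tfrac{42L}rZ+\tfrac{2\lambda+2\lambda^2+6(1-\lambda)^2}r\|e\|^2+\tfrac{14L^2}r\lambda^2 .
\end{aligned}
$$

Here $42L/r\le\frac14$, so the terms in $U$ have a nonpositive sum. Since $\lambda\le\frac12$, we have $\frac34L\le(1-\lambda)\frac r2$ and $2\lambda+2\lambda^2+6(1-\lambda)^2\le6(1-\lambda)$. The claim follows. ∎

### A.3 Refinement and warm starts

For a state $S$, let $\mathcal E(S)=\mathbb E\|g-\nabla_yF^\lambda(v,y)\|^2$. From here on, expectations include all earlier randomness.

**Lemma A.6 (One call).** *Let $A$ be sufficiently large, and let $\tau=\tau_j$. Suppose that $\mathbb E\Gamma_z(S)\le64L\tau$ and $\mathcal E(S)\le\delta^{2\theta}/(4L)$. Then $S'=\mathrm{Refine}(S,z,j)$ satisfies*

$$
\mathbb E\Gamma_z(S')\le5\tau,\qquad \mathcal E(S')\le\mathcal E(S)+\frac{\delta^{2\theta}}{16L\omega_j}.
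$$

*The call makes $\mathcal O(\delta^{-1}+\omega_j\tau^{2-2\theta}\delta^{-2\theta})$ queries in expectation.*

*Proof.* For the analysis, let $G_t$ be drawn at every step, before the coin is tossed. Write $\Gamma_t$ for the value of $\Gamma_z$ at step $t$, and put

$$
E_t^2=\mathbb E\|G_t-\nabla_yM(x_{t+1},y_t,v_{t+1})\|^2,\qquad Y_t=\mathbb E\|y_{t+1}-y_t\|^2 .
$$

Every $s\ge0$ satisfies $s\le\tau+\tau^{1-2\theta}s^{2\theta}$. Since $\pi=4L^2\lambda\tau^{1-2\theta}$, this gives $\lambda L\Theta^{1/(2\theta)}\le\lambda\tau+\pi\Theta/4$. By Lemma A.1, averaging over the coin,

$$
\mathbb E(M_2-M_1)\ge\tfrac\pi4\mathbb E\Theta+\tfrac L2Y_t-\tfrac\pi LE_t^2 .
$$

Lemma A.5 and $L\lambda\le\tau$ now yield

$$
\mathbb E\Gamma_{t+1}+\tfrac L4Y_t\le(1-\lambda)\mathbb E\Gamma_t+2\lambda\tau+\tfrac\pi LE_t^2. \tag{12}
$$

We show by induction that $E_t^2\le\tau^{2\theta}/(2L)$, which makes the last term of (12) at most $2\lambda\tau$. Suppose this holds at all steps before $t$. Since $\Gamma\ge0$ and $\lambda T\le C$, (12) gives

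$$
\mathbb E\Gamma_s\le64L\tau\quad(s\le t),\qquad \sum_{s<t}Y_s\le C\tau .
$$

Lemma A.4(iii) then gives $\mathbb E\|x_{s+1}-v_0\|^2\le C\tau$ for $s\le t$. The point $v_{t+1}$ is a fixed convex combination of $v_0,x_1,\dots,x_{t+1}$, so $\mathbb E\|v_{t+1}-v_0\|^2\le C\tau$ as well.

The error of $G_t$ is the error of $g_0$ plus the conditionally centered errors of fresh batches. By Lemma A.3(c),

$$
E_t^2\le\mathcal E(S)+\frac{L^2}B\Big(\sum_{s<t}Y_s+\mathbb E\|x_{t+1}-v_0\|^2+\mathbb E\|v_{t+1}-v_0\|^2\Big)\le\frac{\tau^{2\theta}}{4L}+\frac CA\tau^{2\theta}.
$$

For large $A$ this completes the induction. Iterating (12) gives $\mathbb E\Gamma_T\le64L\tau e^{-\lambda T}+4\tau\le5\tau$.

Next we bound the dual displacement. Write $y_{t+1}-y_t=I_t\hat d_t$, where $I_t$ is the coin and $\hat d_t$ is the proposed step. Split $\sum_tI_t\hat d_t$ into the martingale $\sum_t(I_t-\pi)\hat d_t$ and the sum $\pi\sum_t\hat d_t$. Since $Y_t=\pi\mathbb E\|\hat d_t\|^2$ and $\pi T\le C\tau^{1-2\theta}$,

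$$
\mathbb E\|y_T-y_0\|^2\le2(1+\pi T)\sum_{t<T}Y_t\le C\tau^{2-2\theta}.
$$

Also $\mathbb E\|v_T-v_0\|^2\le C\tau\le C\tau^{2-2\theta}$. By Lemma A.3(c), the final batch adds at most $C\tau^{2-2\theta}/B'\le C\delta^{2\theta}/(A\omega_j)$ to $\mathcal E(S)$. This proves the second claim for large $A$.

The expected number of queries is $\mathcal O(T+\pi TB+B')$. We have $T=\mathcal O(1/\delta)$ and $\pi TB=\mathcal O(\tau^{2-4\theta})$, and $\tau^{2-4\theta}\le\tau^{2-2\theta}\delta^{-2\theta}$. ∎

**Lemma A.7 (Warm starts).** *Every call made by Algorithm 2 satisfies the hypotheses of Lemma A.6. In particular, at every iteration $k$,*

$$
\mathbb E\Gamma_{z_k}(S_0)\le5\delta,\qquad \mathcal E(S_0)\le\delta^{2\theta}/(4L).
$$

*Proof.* We use induction over the calls. If $A\ge8L^3$, the state $S_{J+1}$ has $\mathcal E\le\delta^{2\theta}/(8L)$. Every other state descends from some $S_{J+1}$ through at most one call per level. Its error is therefore at most

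$$
\frac{\delta^{2\theta}}L\Big(\frac18+\frac1{16}\sum_j\frac1{\omega_j}\Big)\le\frac{\delta^{2\theta}}{4L}.
$$

At level $J$, the hypothesis on $\Gamma$ follows from Lemma A.4(v), because $\tau_J=1$. Consider a call at level $j<J$ and iteration $k$. Its input was computed at iteration $k$ or $k-2^j$, and the center has since moved by at most $2^j\eta$. By Lemma A.4(iv),

$$
\mathbb E\Gamma_{z_k}(S_{j+1})\le15\tau_{j+1}+3r4^j\eta^2=63\tau_j .\qquad∎
$$

### A.4 Proof of Theorem 2.4

*Progress of the centers.* Let $P(z)=\min_{x\in\mathcal X}\{\Phi^\lambda(x)+\frac r2\|x-z\|^2\}$. Put $e_k=\|v^k-x^*(z_k)\|$ and $s_k=\min\{\eta,d_k\}$. Testing the minimum that defines $P(z_{k+1})$ at $x^*(z_k)$ gives

$$
P(z_{k+1})-P(z_k)\le-r\big(s_kd_k-\tfrac12s_k^2\big)+r\eta e_k\le-r\eta\big(d_k-\tfrac\eta2-e_k\big).
$$

We have $P(z_0)-\inf P\le\Delta+2L\lambda\le2\Delta$. Summing over $k$ yields $\frac1K\sum_kd_k\le2\eta+\frac1K\sum_ke_k$. Lemmas A.4(iii) and A.7 give $\mathbb Ee_k^2\le C\delta$. The choice of $\tilde k$ ensures $d_{\tilde k}\le\frac2K\sum_kd_k$, so $\mathbb Ed_{\tilde k}^2\le C\delta$.

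For any nonnegative random variables $X_k$, we also have $\mathbb EX_{\tilde k}\le\frac2K\sum_k\mathbb EX_k$. Write $y=y^{\tilde k}$ and $E=\|g^{\tilde k}-\nabla_yF(\tilde x,y)\|$, and let $\tilde\Gamma$ be the value of $\Gamma_{z_k}(S_0)$ at $k=\tilde k$. Lemmas A.7 and A.3(d) then give $\mathbb E\tilde\Gamma\le10\delta$ and $\mathbb EE^2\le C\delta$.

*A certificate.* For the center $z_{\tilde k}$, we have $q(x')-q(\tilde x)\le\frac r2d_{\tilde k}^2+r\|x'-\tilde x\|^2$. By Lemma A.4(ii),

$$
F(x',y)\ge\Phi(\tilde x)-\mathcal G-r\|x'-\tilde x\|^2\qquad(x'\in\mathcal X), \tag{13}
$$

where $\mathcal G=2\tilde\Gamma+\frac r2d_{\tilde k}^2+2L\lambda$ satisfies $\mathbb E\mathcal G\le C\delta$.

*Dual stationarity.* Taking $x'=\tilde x$ in (13) gives $\Phi(\tilde x)-F(\tilde x,y)\le\mathcal G$. Lemma A.1 for $F(\tilde x,\cdot)$ yields $\frac L2\|\tilde y-y\|^2\le\mathcal G+E^2/L$. Its second inequality then gives

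$$
\mathbb E\,\mathrm{dist}\big(0,-\nabla_yF(\tilde x,\tilde y)+\mathcal N_{\mathcal Y}(\tilde y)\big)^2\le C\delta .
$$

*Primal stationarity.* By Lemma A.3(e), the function $F(\cdot,\tilde y)-F(\cdot,y)$ is $L\|\tilde y-y\|$-Lipschitz. Put $\mathcal G'=\mathcal G+L\|\tilde y-y\|^2$, so that $\mathbb E\mathcal G'\le C\delta$. By (13), both $\Psi=\Phi$ and $\Psi=F(\cdot,\tilde y)$ satisfy

$$
\Psi(x')\ge\Psi(\tilde x)-\mathcal G'-2r\|x'-\tilde x\|^2\qquad(x'\in\mathcal X).
$$

Let $\hat x$ minimize $\Psi+4r\|\cdot-\tilde x\|^2$ over $\mathcal X$, and put $d=\tilde x-\hat x$. Then $2r\|d\|^2\le\mathcal G'$ and $8rd\in\partial(\Psi+\iota_{\mathcal X})(\hat x)$. Hence $\mathbb E\,\mathcal S(\Psi;\tilde x)^2\le C\delta$.

Let $\rho$ be a weak convexity modulus of $\Psi$. We may assume $\rho\le L$, since increasing $\rho$ only enlarges $\partial^\delta$. Expand the subgradient inequality at $\hat x$ around $\tilde x$, and use $\Psi(\hat x)\ge\Psi(\tilde x)-2\mathcal G'$. For $x'\in\mathcal X$ this gives

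$$
\Psi(x')\ge\Psi(\tilde x)+\langle(8r-\rho)d,x'-\tilde x\rangle-\tfrac\rho2\|x'-\tilde x\|^2-2\mathcal G' .
$$

So $(8r-\rho)d$ is a $\hat\delta$-subgradient at $\tilde x$ with $\hat\delta=2\mathcal G'$. Since $\delta\le\varepsilon^2/A$, claims 1 and 2 hold for large $A$.

*Sample complexity.* Since $K\ge2^J$, there are at most $2K/2^j$ calls at level $j$. The cost of forming $S_{J+1}$ is dominated by the bound for level $J$. By Lemma A.6, the expected number of queries is

$$
\mathcal O\Big(\frac\Delta\delta\Big[\frac1\delta+\delta^{2-4\theta}\sum_{j=0}^J\omega_j2^{(3-4\theta)j}\Big]\Big).
$$

The first term accounts for all primal gradients. For the second term there are three cases.

- If $\theta>3/4$, the sum is bounded, and the total is $\mathcal O(\Delta\delta^{1-4\theta})$.
- If $\theta=3/4$, the sum equals $(J+1)^2$, and the total is $\mathcal O(\Delta\delta^{-2}(J+1)^2)$.
- If $\theta<3/4$, the second term in the bracket is $\mathcal O((J+1)^2\delta^{1/2-2\theta})=\mathcal O(1/\delta)$, and the total is $\mathcal O(\Delta\delta^{-2})$.

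Substituting $\delta=\Theta(\varepsilon^2)$ completes the proof. ∎

## B Proofs for the Lower Bound

In this appendix, "bounded" means bounded by a universal constant, and $\varepsilon$ is sufficiently small.

The function $\Upsilon$ is $C^2$ and nonincreasing on $[-1,1]$. It satisfies

$$
\Upsilon=1\text{ on }[-1,\tfrac14],\quad 0\le\Upsilon(\varrho)\le4(1-\varrho),\quad \Upsilon'\le-\tfrac4{81}\text{ on }[\tfrac13,1],\quad \Upsilon(\tfrac13)=1-\tfrac1{729}. \tag{14}
$$

The gate $\gamma_k$ vanishes outside the closed set

$$
U_k=\Big\{x:\ 1-\Upsilon(\varrho_k)+\sum_{i<k}\Upsilon(\varrho_i)^2\le\tfrac14\Big\}.
$$

These sets are pairwise disjoint, because $\Upsilon(\varrho_k)^2\ge9/16$ on $U_k$. The gradients of the $\varrho_i$ are orthonormal. On $U_k$ we have $\sum_{i<k}\Upsilon(\varrho_i)^2\le1/4$, so the argument of $\chi$ has a bounded gradient there. Its Hessian is block diagonal and bounded. Thus the map $\gamma=(\gamma_k)_k$ has bounded first and second derivatives, and near each point at most one component is nonzero. Likewise, $\|\nabla V\|\le4\sqrt n$ and $\nabla^2V$ is bounded.

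**Lemma B.1 (Admissibility).** *For a suitable $A_2$ and any fixed $A_1$, both instances satisfy Assumptions 2.1 and 2.2 with universal constants. Moreover, $\Phi(\sigma x)=\sigma^2(A_1V(x)+W(x))$, where $W$ is $C_0$-Lipschitz on $X_0$ for a universal $C_0$ independent of $A_1$. Wherever $\gamma_k=1$,*

$$
W=2-\varrho_k\quad\text{(Instance I)},\qquad W=\tfrac14\|s_k-x_k\|^2\quad\text{(Instance II)}.
$$

*Proof.* A coordinate functional on $\mathbb R^N$ has norm $\sqrt N$.

*Instance I.* The function $h$ is convex and $\sqrt2$-Lipschitz. The Jacobian of $c(\cdot\,;j)$ has norm $\mathcal O(\sigma\sqrt n+\sigma\sqrt N)=\mathcal O(1)$. It has a bounded Lipschitz constant, because the terms in $x_{kj}$ are linear. Assumption 2.2 is vacuous. Since $|x_{kj}|\le1$, the entry $c_{k,a}$ can be positive only if $a=s_{kj}$ and $\gamma_k>0$. Therefore

$$
W(x)=\sum_k\frac1N\sum_j\big(3\gamma_k(x)-1-s_{kj}x_{kj}\big)_+ .
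$$

Near each point of $X_0$, at most one $k$ contributes. By the Cauchy–Schwarz inequality, its term is Lipschitz with constant $3\sup\|\nabla\gamma_k\|+1$. If $\gamma_k=1$, this term equals $2-\varrho_k$.

*Instance II.* The sets $\{t_k\ge3/4\}$ are disjoint in $Y_0$. So near each point, at most one factor $\chi(1-t_k)$ is nonzero. The sample-dependent part of $\psi$ therefore has first derivatives of size $\mathcal O(\sigma^2\sqrt N/R)$ and second derivatives of size $\mathcal O(\sigma^2\sqrt N/R^2)$. Both are bounded, since $\sqrt N=\mathcal O(R^2/\sigma^2)$ and $R\le1$. The remaining part has bounded first and second derivatives, since $\sigma\le R$ and $\sigma\sqrt n\le1$.

Let $\bar Q=\mathbb E_jQ$. It is obtained from $Q$ by replacing $s_{kj}p_j$ with $\langle s_k,p\rangle$. Its second derivative in a direction $(\dot t,\dot p)$ is at most

$$
-2A_2\|\dot t\|^2-2\|\dot p\|^2+\|\chi''\|_\infty\|\dot t\|^2+2\|\chi'\|_\infty\|\dot t\|\|\dot p\| .
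$$

Fix $A_2$ so that $\bar Q$ is $1$-strongly concave in $(t,p)$. Then $F(x,\cdot)$ is strongly concave with modulus $\sigma^2/R^2=\sigma^{4\theta-2}$. Since $\bar Q$ is bounded, $\mathrm{gap}:=\Phi(x)-F(x,y)\le C\sigma^2$. Consequently,

$$
\mathrm{dist}\big(0,-\nabla_yF+\mathcal N_{\mathcal Y}\big)^2\ge2\sigma^{4\theta-2}\,\mathrm{gap}\ge\mu^2\,\mathrm{gap}^{2\theta}
$$

for a universal $\mu>0$. This is Assumption 2.2, because $\varphi=0$.

The function $W=\max_{Y_0}\bar Q$ is Lipschitz because $\nabla_x\bar Q$ is bounded. If $\gamma_k(x)=1$, the gradient of $\bar Q(x,\cdot)$ vanishes at the feasible point $t=e_k$, $p=(s_k-x_k)/2$. By concavity this point is the maximizer, and its value is $\frac14\|s_k-x_k\|^2$.

In both instances $\mathcal Y$ has bounded diameter. The function $\Phi$ is bounded because $\sigma^2n\le1$. ∎

**Lemma B.2 (Stationarity barrier).** *For a sufficiently large universal $A_1$, every $x\in X_0$ with $\min_k\varrho_k(x)\le1/8$ satisfies $\mathcal S(\Phi;\sigma x)\ge\sigma/8$.*

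*Proof.* Let $\Psi=A_1V+W$. We first show that every $x\in X_0$ with $\min_k\varrho_k(x)\le1/4$ has a feasible direction $d\ne0$ with $\Psi'(x;d)\le-\|d\|/3$. Let $I=\{i:\varrho_i\ge1/3\}$ and $\Sigma=\sum_{i\in I}(1-\varrho_i)$.

Suppose that $\Sigma\ge1/64$. Take $d_i=s_i-x_i$ for $i\in I$, and $d_i=0$ otherwise. Since $\|s_i-x_i\|^2\le2(1-\varrho_i)$, we have $\|d\|\le\sqrt{2\Sigma}\le12\Sigma$. By (14),

$$
\Psi'(x;d)\le-\tfrac4{81}A_1\Sigma+C_0\|d\|\le-\|d\|
$$

for large $A_1$.

Now suppose that $\Sigma<1/64$. Let $k$ be the first index outside $I$. By (14), the argument of $\chi$ in $\gamma_k$ is at most $\frac1{729}+4\Sigma<\frac18$, so $\gamma_k=1$ near $x$. Take $d_k=s_k-x_k$, and set the other blocks of $d$ to zero. Then $\frac23\le1-\varrho_k\le\|d\|\le2$ and $V'(x;d)\le0$. By Lemma B.1, $W'(x;d)$ equals $-(1-\varrho_k)$ in Instance I and $-\frac12\|d\|^2$ in Instance II. Both values are at most $-\|d\|/3$.

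It follows that every subgradient of $\Psi+\iota_{X_0}$ at such a point has norm at least $1/3$. If $\min_k\varrho_k(x)\le1/8$, this applies to all points of $X_0$ within distance $1/8$ of $x$. Rescaling by $\sigma$ proves the lemma. ∎

**Lemma B.3 (Information bound).** *Draw the signs $s_{kj}$ independently and uniformly. For either instance and any algorithm, consider the event that the algorithm makes fewer than $nN/16$ queries and outputs a point $\sigma x$ with $\min_k\varrho_k(x)>1/8$. This event has probability at most $n(nN+1)e^{-N/512}$.*

*Proof.* The answer to a query with sample $j$ depends on the signs only through the values and gradients of the functions $\Upsilon(\varrho_i)$, and through at most one further sign $s_{kj}$. In Instance I, $k$ is the index with $x\in U_k$. In Instance II, it is the index with $t_k\ge3/4$.

We define a simulated oracle that discloses signs as it runs. Initially every block is *closed*. To answer a query, the simulated oracle replaces $\Upsilon(\varrho_i)$ by the constant $1$ for each closed block $i$, and discloses the one further sign that it needs. Once at least $N/16$ signs of a block have been disclosed, it discloses the whole block and declares it *open*.

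Condition on the algorithm's random bits, the sample sequence, and the disclosures so far. The undisclosed signs are then independent and uniform, and the next query or output $\sigma x$ is determined. In a closed block $i$, the disclosed signs contribute less than $1/16$ to $\varrho_i(x)$. Hoeffding's inequality gives

$$
\Pr\big(\varrho_i(x)>1/8\big)\le\exp\Big(-\frac{(N/16)^2}{2N}\Big)=e^{-N/512}.
$$

Take a union bound over the blocks and over the first $\lceil nN/16\rceil$ points produced by the algorithm, whether queries or its output. Outside an event of the stated probability, every closed block has $\varrho_i\le1/8$ at each of these points. In that case the simulated and true answers coincide, because $\Upsilon$ is constant on $[-1,1/4]$. Fewer than $nN/16$ queries leave at least one block closed, so the output has $\min_k\varrho_k\le1/8$. ∎

*Proof of Theorem 3.1.* In both instances $N\ge n$, and $n\to\infty$ as $\varepsilon\to0$. The probability in Lemma B.3 is therefore at most $1/4$ for small $\varepsilon$.

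Suppose that an algorithm makes at most $nN/64$ queries in expectation for every choice of signs. By Markov's inequality, it makes fewer than $nN/16$ queries with probability at least $3/4$. With random signs, its output $\sigma x$ then satisfies $\min_k\varrho_k(x)\le1/8$ with probability at least $1/2$. Lemma B.2 gives

$$
\mathbb E\,\mathcal S(\Phi;\sigma x)^2\ge\sigma^2/128>\varepsilon^2 .
$$

Hence the output is not $\varepsilon$-OS for some fixed choice of signs.

Finally, $nN=\Omega(\varepsilon^{-4})$ in Instance I, which is admissible for every $\theta$. In Instance II, which is admissible for $\theta>3/4$, we have $nN=\Omega(\varepsilon^{-(8\theta-2)})$. ∎
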